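# When Constraints Hurt: Sharp Limits of Cut-Ratio Clustering in Two-Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fabila Carrasco and Sun (2025) cluster a MUST-LINK graph $G$ and a CANNOT-LINK graph $H$ by sweeping a generalised eigenvector for the smallest ratio of cut values. We determine the signal this requires in block models with two equal clusters, constant edge densities, and density gaps $O(\sqrt{\log n/n})$. With high probability, their algorithm and the exact optimum either both cut off the same single vertex, or both recover all but $o(n)$ labels. We find the limiting probability of each outcome. The transition is at signal-to-noise ratio $\gamma=2\log n-\log\log n+O(1)$, and solving the cut problem exactly does not move it. In the block model of their experiments, spectral clustering that ignores $H$ needs only $\gamma\to\infty$. We also give random instances with error-free constraints in which each graph alone determines the clusters, yet the algorithm and the optimum cut off only $n^{o(1)}$ vertices.

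## 1. Introduction

Constrained clustering supplements a similarity graph with pairs of points that should be kept apart. The extra information is meant to reveal clusters that are too faint to be seen in the similarity graph alone.

One standard formulation takes a MUST-LINK graph $G$ and a CANNOT-LINK graph $H$ on a vertex set $V$, and asks for a cut attaining

$$\Phi_H^G=\min_{\emptyset\subset S\subset V}\frac{w_G(S,V\setminus S)}{w_H(S,V\setminus S)}.\tag{1}$$

Fabila Carrasco and Sun (2025) prove a Cheeger-type inequality for (1) and derive the spectral algorithms CC and CC++. Their first benchmark has two equal clusters. The graph $G$ has edge probability $p$ inside the clusters and $q$ across, and $H$ has these probabilities exchanged. We call this the *mirrored model*. They report that their algorithms outperform spectral clustering as $q$ approaches $p$.

We ask how far this recovery performance could be improved by a sharper relaxation or a better solver for (1). Fix $p\in(0,1)$, let $p-q=O(\sqrt{\log n/n})$, and let $n\to\infty$. The signal-to-noise ratio is then $\gamma=n(p-q)^2/(2p(1-p))+o(1)$. Put $\Lambda=n\Psi(\sqrt\gamma)$, where $\Psi$ is the standard Gaussian upper tail. We prove the following.

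| Method | Probability of recovering all but $o(n)$ labels |
|---|---|
| CC or CC++, returning the best sweep cut | $e^{-\Lambda}+o(1)$ |
| Exact solution of (1) | $e^{-\Lambda}+o(1)$ |
| The eigenvector of CC, rounded by 2-means | $e^{-\Lambda/e}+o(1)$ |
| Spectral clustering of $G$ alone | $1-o(1)$ whenever $\gamma\to\infty$ |

The first three methods need $\gamma\ge(2-o(1))\log n$, and when they fail they cut off a single vertex. Using the constraints through (1) therefore costs a logarithmic factor over discarding them.

**Related work.** Worst-case guarantees for (1) are due to Cucuringu et al. (2016), Koutis et al. (2023), and Fabila Carrasco and Sun (2025). They do not address recovery of planted clusters. For signed block models, Cucuringu et al. (2019; 2021) and Mercado et al. (2019) give sufficient conditions for recovery using regularised or normalised operators.

It is known that extreme degrees can spoil the unnormalised Laplacian of a single graph (von Luxburg et al., 2008; Kawamoto & Kabashima, 2015). Deng et al. (2021) prove that its Fiedler vector attains the exact recovery threshold at logarithmic degree, and observe numerically that it performs poorly below that threshold. Bandeira (2018) relates the extreme eigenvalue of a random Laplacian to its extreme diagonal entry. For Gaussian weights, Campbell et al. (2022) find a shift of $1/\sqrt{2\log n}$ between their limit laws, and this shift reappears in our proof. We also use the leave-one-out method; see Abbe et al. (2020).

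**Contribution.** Theorem 3.2 identifies both the optimum of (1) and the algorithm's output throughout the critical window. It covers dense pairs with small density gaps, including pairs of different densities. The delicate case is a phase in which the eigenvector is almost parallel to the planted labels, but the sweep still cuts off one vertex. Proposition 3.5 shows that normalising the two graphs separately removes the logarithmic loss in the mirrored model. Theorem 4.2 gives a sharp threshold for error-free random constraints of logarithmic degree when $G$ is dense.

## 2. Background & Preliminaries

We write $A_G$, $D_G$ and $L_G=D_G-A_G$ for the adjacency, degree and Laplacian matrices of $G$. Let $\mathbf 1_S$ be the indicator vector of $S$, let $\hat{\mathbf 1}=\mathbf 1/\sqrt n$, and let $\Pi=I-\hat{\mathbf 1}\hat{\mathbf 1}^\top$. Unmarked norms are Euclidean or operator norms, and so are $O(\cdot)$ bounds on vectors and matrices. We write "whp" for "with probability $1-o(1)$".

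For a cut $S$, let $y_S=\Pi\mathbf 1_S/\|\Pi\mathbf 1_S\|$. Its cut ratio equals $R(y_S)$, where

$$R(y)=\frac{y^\top L_Gy}{y^\top L_Hy}.$$

**The model.** Let $n$ be even, let $\sigma\in\{\pm1\}^V$ have sum zero, and put $\hat\sigma=\sigma/\sqrt n$. All edges are independent. The graph $G$ has probabilities $p$ inside and $q$ across the clusters, and $H$ has $p'$ inside and $q'$ across. In Section 3 we assume that, for an arbitrary constant $K$,

$$\tfrac1K\le q,q'\le1-\tfrac1K,\qquad p-q,\ q'-p'\in\left[0,K\sqrt{\log n/n}\right].\tag{A}$$

Implicit constants may depend on $K$. Define

$$\theta=\frac q{q'},\qquad s^2=n\big(q(1-q)+\theta^2q'(1-q')\big),\qquad a=\frac{n(p-\theta p')}{2s},\qquad\gamma=a^2.$$

The mirrored model is the case $p'=q$, $q'=p$.

A cut is *almost planted* if it differs from the planted cut in $o(n)$ vertices. Each vertex with $\sigma_uy_u\le0$ contributes at least $1/n$ to $\|y-\hat\sigma\|^2$. Hence the signs of a unit vector $y$ with $\langle y,\hat\sigma\rangle^2=1-o(1)$ give an almost planted cut. Conversely, a cut with $\ell=o(n)$ errors has $y_S=\pm\hat\sigma+O(\sqrt{\ell/n})$.

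**Probabilistic tools.** Besides the Hoeffding and Bernstein inequalities, we use two published results.

- (Lei & Rinaldo, 2015, Theorem 5.2.) If edges are independent with probabilities at most $d/n$, where $d=\Omega(\log n)$, then whp $\|A-\mathbb EA\|=O(\sqrt d)$.
- (Cramér's theorem; Feller, 1943.) Let $Y$ have variance one and be a sum of independent centred variables bounded by $O(n^{-1/2})$. For $0\le t=O(\sqrt{\log n})$, we have $\mathbb P[Y\le-t]=\Psi(t)\big(1+O((1+t^3)/\sqrt n)\big)$.

## 3. Lower Bound & Analysis

We first describe what the algorithms compute, and then prove the main theorem. The proofs of two probabilistic lemmas are in Appendix A.

### 3.1. Preprocessing $G$ and $H$

CC, which is Algorithm 1 of Fabila Carrasco and Sun (2025), multiplies the weights of $G$ by a constant $c_0>0$ and adds self-loops to match the degrees of $H$. It then minimises the ratio of the two Laplacian quadratic forms. Self-loops do not affect these forms, so the result is a minimiser $x$ of $R$. We normalise it so that $x\perp\mathbf 1$ and $\|x\|=1$. The output is the sweep set $\{u:x_u\le t\}$ of smallest cut ratio.

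CC++ adds a negative self-loop to $H$ at a vertex $v_0$ and takes the smallest positive generalised eigenvalue.

**Lemma 3.1.** *For connected $G$ and $H$, the eigenvectors used by CC and CC++ agree up to scaling and additive constants. In particular, they have the same sweep cuts.*

*Proof.* At every vertex other than $v_0$, the eigenvalue equation of CC++ says that $c_0L_G\varphi-\lambda L_H\varphi$ vanishes. The entries of this vector sum to zero, so it vanishes at $v_0$ too. If $\lambda>0$, the equation of CC++ at $v_0$ rules out a nonzero constant $\varphi$.

Conversely, suppose $c_0L_G\varphi=\lambda L_H\varphi$ with $\lambda>0$. Adding a constant to $\varphi$ changes only the self-loop term at $v_0$. Exactly one constant makes the equation of CC++ hold there. □

It therefore suffices to analyse CC. We separate signal from noise by setting

$$Z=\frac{(A_G-\theta A_H)-\mathbb E(A_G-\theta A_H)}s,\qquad\xi=Z\mathbf 1,\qquad N=\operatorname{diag}(\xi)-Z.$$

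The matrix $Z$ has zero diagonal. Its entries above the diagonal are independent and centred, are bounded by $O(n^{-1/2})$, and have variance $(1+O(\eta))/n$. Here and below,

$$b=\sqrt{2\log n},\qquad\eta=b/\sqrt n,\qquad\delta=b^{-5/4}.$$

Note that $0\le a=O(b)$, and that $\eta$ is smaller than every fixed power of $1/b$. The expected weight of $A_G-\theta A_H$ is $p-\theta p'$ inside the clusters and zero across. Therefore

$$M:=\frac{L_G-\theta L_H}s=a(\Pi-\hat\sigma\hat\sigma^\top)+N.\tag{2}$$

Finally, let $Z_u$ be column $u$ of $Z$, and define $E,\zeta,g,T$ by

$$L_H=nq'(\Pi+E),\qquad\zeta_u=\sigma_u(Z\sigma)_u,\qquad g=N\hat\sigma,\qquad T=\{u:\xi_u<-0.9b\}.$$

### 3.2. An All-or-Nothing Law for Constrained Clustering

**Theorem 3.2.** *Assume (A). Let $v$ minimise $\deg^G(v)/\deg^H(v)$, and let $\Lambda=n\Psi(\sqrt\gamma)$.*

1. *Whp the following holds. If $\deg^G(v)/\deg^H(v)<\theta$, then $(\{v\},V\setminus\{v\})$ is the unique optimal cut of (1), and CC outputs it. Otherwise, every optimal cut and the output of CC are almost planted.*
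2. *The second alternative has probability $e^{-\Lambda}+o(1)$.*
3. *Whp either $x_v^2=1-o(1)$ or $\langle x,\hat\sigma\rangle^2=1-o(1)$. The latter has probability $e^{-\Lambda/e}+o(1)$. Optimal 2-means clustering of the entries of $x$ cuts off $v$ in the first case and is almost planted in the second.*
4. *If $\gamma\ge(2+\varepsilon)\log n$ for a fixed $\varepsilon>0$, then whp the planted cut is the unique optimum and CC outputs it.*

If $\gamma=2\log n-\log\log n+t$ with $t$ fixed, then $\Lambda\to e^{-t/2}/\sqrt{4\pi}$. Thus an exact solver gains nothing even inside the critical window, and 2-means rounding lowers the required $\gamma$ by an additive $2$.

In the proof we let $v$ minimise $\xi_v$. Step 1 shows that this is the vertex in the theorem. We put $m=a+\xi_v$.

**Lemma 3.3.** *The following hold whp.*

- *(a) $\|Z\|=O(1)$, $\|E\|=O(\eta)$, $\|\xi\|_\infty,\|\zeta\|_\infty\le b+1$, and $\|Z_u\|^2=1+O(\eta)$ for all $u$.*
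- *(b) $\hat\sigma^\top g=O(\eta)$, $\|g\|^2=2+O(\eta)$, $\|Ng\|\le b^{1/4}$, and $\|Ng\|_\infty=O(b\eta)$.*
- *(c) $|T|\le n^{1/5}$, and at most $n^{0.95}$ vertices have $|\zeta_u|>b/4$. Every $u$ with $\xi_u\le-b+b^{-1/2}$ has $|\zeta_u|\le\sqrt b$.*
- *(d) Every set $S$ of size $k\ge1$ satisfies $|\mathbf 1_S^\top Z\mathbf 1_S|=O(kb\sqrt{k/n})$ and $|\mathbf 1_S^\top\xi|=O(k\sqrt{\log(en/k)})$.*
- *(e) $\xi_v=-b+O(\log b/b)$, and $\xi_u\ge\xi_v+\delta$ for all $u\ne v$. Also $|m|\ge\delta$ and $|m+1/b|\ge\delta$.*

*Moreover, $\mathbb P[\xi_v>-t]=e^{-n\Psi(t)}+o(1)$ uniformly in $t$.*

By (a), $\|M\|=O(b)$. For a unit vector $y\perp\mathbf 1$, we rescale the objective as

$$\rho(y):=\frac{nq'}s\big(R(y)-\theta\big)=\frac{y^\top My}{1+y^\top Ey}=y^\top My+O(b\eta),\tag{3}$$

and write $\rho(S)=\rho(y_S)$. By (b), $\rho(\hat\sigma)=O(\eta)$. For the minimiser $x$, set

$$\mu=\rho(x),\qquad z=a-\mu,\qquad\alpha=\langle x,\hat\sigma\rangle,\qquad\beta=a\alpha/z.$$

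Both $\mu$ and $z$ are $O(b)$. The eigenvalue equation $Mx=\mu(x+Ex)$ becomes

$$(zI+N)x=a\alpha\hat\sigma+\mu Ex.\tag{4}$$

**Lemma 3.4.** *Whp, if $z\ge0.95b$, then for every $u$ there is a number $\kappa_u=z+\xi_u-1/z+O(b^{-2})$ such that*

$$\sqrt n\,\kappa_ux_u=\beta\sigma_u(z+\zeta_u)+O\big(1+b|\mu|+b\|x_T\|_1\big).\tag{5}$$

*Proof of Theorem 3.2.* We work on the events of the two lemmas. Steps 1 and 2 analyse all cuts, Steps 3 to 5 analyse $x$, and the remaining steps combine the two.

**Step 1 (small sets).** For $|S|=k\le n/2$, equations (2) and (3) give

$$\rho(S)=a\big(1-\langle y_S,\hat\sigma\rangle^2\big)+\frac{\mathbf 1_S^\top\xi-\mathbf 1_S^\top Z\mathbf 1_S}{k(1-k/n)}+O(b\eta).\tag{6}$$

Call $S$ *small* if $k\le n/b^8$, and *large* otherwise. We have $\langle y_S,\hat\sigma\rangle^2\le k/(n-k)$. By Lemma 3.3(d), every small set therefore has

$$\rho(S)=a+\frac1k\sum_{u\in S}\xi_u+O(b^{-3}).$$

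Unless $S=\{v\}$, the average is at least $\xi_v+\delta/2$. Hence

$$\rho(\{v\})=m+o(\delta),\qquad\rho(S)\ge m+\delta/3\quad\text{for all other small }S.\tag{7}$$

So $v$ is the unique minimiser of the degree ratio. Since $|m|\ge\delta$, that ratio is below $\theta$ exactly when $m<0$.

**Step 2 (large sets).** For large $S$, equation (6) and Lemma 3.3(a,d) give

$$\rho(S)=a\big(1-\langle y_S,\hat\sigma\rangle^2\big)+O(\sqrt{\log b}).$$

If $a<b/2$, then $m<-b/3$, and every large set is worse than $\{v\}$.

Suppose that $a\ge b/2$ and $\rho(S)\le1$. Then $\langle y_S,\hat\sigma\rangle^2=1-o(1)$, so $S$ is almost planted. Write its sign vector as $\chi=\sigma-2f$, where $f$ equals $\sigma$ on the error set $F$ and is zero elsewhere. We have

$$f^\top M\sigma=\sum_{u\in F}(\xi_u-\zeta_u),\qquad f^\top Mf\ge a\Big(|F|-\frac{2|F|^2}n\Big)+\sum_{u\in F}\xi_u-\|Z\||F|.$$

As $|F|=o(n)$, it follows that

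$$\chi^\top M\chi-\sigma^\top M\sigma\ge4\sum_{u\in F}\big(a+\zeta_u-o(b)\big).\tag{8}$$

By Lemma 3.3(c), at most $n^{0.95}$ summands are negative, and each is $O(b)$. Also $\sigma^\top M\sigma=O(n\eta)$ and $\|\Pi\chi\|^2=n-o(n)$. Thus $\rho(S)\ge-o(\delta)$.

Together with (7), this proves that **$\{v\}$ gives the unique optimal cut whenever $m<0$.**

**Step 3 (the entries of $x$ on $T$).** By (7), $\mu\le m+o(1)$. Hence $z\ge b-o(1)$, Lemma 3.4 applies, and $\beta=O(1)$.

Consider $y=\mathbf 1_{\{v\}}+Z_v/b$. Since $\|\xi\|=O(\sqrt n)$ and $\|Z_v\|_\infty=O(n^{-1/2})$, we have $\|NZ_v\|=O(1)$. Therefore

$$y^\top Ny=\xi_v-2/b+O(b^{-2}),\qquad\|\Pi y\|^2=1+b^{-2}+O(\eta).$$

Use $\Pi y$ as a test vector. Since $M\preceq a\Pi+N$, $N\mathbf 1=0$ and $\xi_v=-b+o(1)$, we get $\mu\le m-1/b+O(b^{-2})$. This implies $\kappa_v\ge-O(b^{-2})$. As $\delta\gg b^{-2}$,

$$\kappa_u\ge|\kappa_v|+\frac{\xi_u-\xi_v}2\ge|\kappa_v|+\frac\delta2\qquad(u\ne v).\tag{9}$$

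Now (5) gives $|x_u|\le b^4(1+\|x_T\|_1)/\sqrt n$ for $u\ne v$. Summing over $T\setminus\{v\}$, with $|T|\le n^{1/5}$ and $|x_v|\le1$, yields

$$\|x_{T\setminus\{v\}}\|_1\le n^{-1/4}.\tag{10}$$

**Step 4 (two competing directions).** Row $u$ of (4) can be written as

$$(z+\xi_u)(x_u-\beta\hat\sigma_u)=-\beta\xi_u\hat\sigma_u+(Zx)_u+\mu(Ex)_u.$$

The right-hand sides form a vector of norm $O(1)$, and $z+\xi_u\ge b/20$ outside $T$. On $T$ we use (10) and $\|\hat\sigma_T\|\le n^{-2/5}$. We obtain

$$x=x_v\mathbf 1_{\{v\}}+\beta\hat\sigma+O(1/b),\qquad\beta=\alpha+O(1/b),\qquad x_v^2+\alpha^2=1+O(1/b).\tag{11}$$

The inner product of (4) with $\hat\sigma$ gives $g^\top x=\mu\alpha+O(b\eta)$. The inner product with $g$ gives $zg^\top x+(Ng)^\top x=O(b\eta)$. By (11) and Lemma 3.3(b),

$$(Ng)^\top x=\alpha\|g\|^2+O(b^{-3/4})=2\alpha+O(b^{-3/4}).$$

These three estimates imply

$$(z\mu+2)\alpha=O(b^{-3/4}).\tag{12}$$

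**Step 5 (which direction wins).** There are two cases.

*Case 1: $|x_v|\ge n^{-1/4}$.* Equation (5) at $v$ gives $\kappa_v=O(b^2n^{-1/4})$. Hence

$$z=b+o(1),\qquad\mu=m-1/b+O(b^{-2}).$$

Since $\mu\le\rho(\hat\sigma)=o(1)$, we also have $a=z+\mu\le b+o(1)$. The vector $y=\hat\sigma-g/b$ is orthogonal to $\mathbf 1$ and has squared norm $1+O(b^{-2})$. It satisfies

$$y^\top My\le\frac{a\|g\|^2}{b^2}+\hat\sigma^\top g-\frac{2\|g\|^2}b+\frac{g^\top Ng}{b^2}\le-\frac2b+O(b^{-7/4}).$$

Thus $\mu\le-2/b+o(\delta)$, and so $m\le-1/b+o(\delta)$. Lemma 3.3(e) improves this to $m\le-1/b-\delta$. It follows that $z\mu+2\le-b^{-1/4}/3$. By (12) and (11), $\alpha=O(b^{-1/2})$ and $x_v^2=1-o(1)$.

*Case 2: $|x_v|<n^{-1/4}$.* Choose the sign of $x$ so that $\alpha\ge0$. By (11), both $\alpha$ and $\beta$ are $1+O(1/b)$. By (12), $\mu=-2/z+O(b^{-7/4})$. Therefore

$$a=z+\mu\ge b-o(1),\qquad\kappa_v=m+1/z+O(b^{-7/4}).\tag{13}$$

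Since $\kappa_v\ge-O(b^{-2})$, we get $m\ge-1/b-o(\delta)$. Lemma 3.3(e) then gives $m>-1/b$. Also, (5) simplifies to

$$\sqrt n\,\kappa_u\sigma_ux_u=a+\zeta_u+O(1)\qquad\text{for all }u.\tag{14}$$

The two cases are exhaustive, so Case 1 holds exactly when $m<-1/b$.

**Step 6 (the output when $m<0$).** We claim that $|x_v|>|x_u|$ for all $u\ne v$. The cut at $\{v\}$ is then a sweep cut, and CC outputs it because it is the unique optimum.

The claim is clear in Case 1. In Case 2, the condition $m<0$ and (13) give $a=b+o(1)$ and $|\kappa_v|\le2/b$. By (14) and Lemma 3.3(c),

$$\sqrt n\,|\kappa_vx_v|=b\big(1+O(b^{-1/2})\big).$$

Take $u\ne v$.

- If $\xi_u\le-b+b^{-1/2}$, the same estimate holds for $\sqrt n|\kappa_ux_u|$. By (9), $\kappa_u\ge|\kappa_v|(1+b^{-1/4}/4)$.
- Otherwise $\xi_u-\xi_v\ge b^{-1/2}/2$, so (9) gives $\kappa_u\ge|\kappa_v|\sqrt b/8$. By (14), $\sqrt n|\kappa_ux_u|=O(b)$.

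Either way, $|x_u|<|x_v|$.

**Step 7 (the output when $m>0$).** We are in Case 2, and all $\kappa_u$ are positive by (9) and (13). By (14), $x_u$ has sign $\sigma_u$ whenever $|\zeta_u|\le b/4$. The sweep cut at zero thus has at most $n^{0.95}$ errors. Since $\|M\|=O(b)$, it has $\rho=o(\delta)$.

The output of CC and every optimal cut are at least as good as this cut. They are not small, by (7) and $m\ge\delta$. They are therefore almost planted, by Step 2. This completes part 1.

Now let $\gamma\ge(2+\varepsilon)\log n$. Then $m>0$ and $\min_u(a+\zeta_u)=\Omega(b)$, so (14) shows that the planted cut is a sweep cut. Its ratio is $\theta_0=\theta+O(b/n)$.

Pass from it to an almost planted cut with error set $F\ne\emptyset$. By (8), $w_G-\theta w_H$ increases by $\Omega(b\sqrt n|F|)$, while $w_H$ changes by at most $n|F|$. Hence $w_G-\theta_0w_H$ becomes strictly positive, and the new cut is worse. This proves part 4.

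**Step 8 (probabilities and 2-means).** By Lemma 3.3,

$$\mathbb P[m>0]=e^{-n\Psi(a)}+o(1),\qquad\mathbb P[m>-1/b]=e^{-n\Psi(a+1/b)}+o(1).$$

The first formula is part 2. If $\Lambda$ stays bounded away from zero and infinity, then $a/b\to1$ and $\Psi(a+1/b)/\Psi(a)\to1/e$. Monotonicity in $a$ covers $\Lambda\to0$ and $\Lambda\to\infty$. So the second probability is $e^{-\Lambda/e}+o(1)$.

The 2-means cost of a cut $S$ is $1-\langle x,y_S\rangle^2$. In Case 2, an optimal $S$ therefore has $\langle y_S,\hat\sigma\rangle^2=1-o(1)$. In Case 1, it has $(y_S)_v^2=1-o(1)$. If the side containing $v$ has size $k$, then $(y_S)_v^2\le1/k$, so $k=1$. This proves part 3. □

### 3.3. Practical Considerations

The failure comes from fluctuations in the degrees. Self-loops equalise the degrees but leave these fluctuations in the quadratic forms. Separate normalisation removes them, an idea already used in the symmetric SPONGE method of Cucuringu et al. (2019). Let $\mathcal L_G=I-D_G^{-1/2}A_GD_G^{-1/2}$, and define $\mathcal L_H$ likewise, without any preprocessing.

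**Proposition 3.5.** *Consider the mirrored model under (A), with $\gamma\to\infty$. Whp the signs of each of the following unit vectors give an almost planted cut:*

- *(a) the second eigenvector of $\mathcal L_G$;*
- *(b) a minimiser of $y^\top\mathcal L_Gy/y^\top\mathcal L_Hy$ over $y\perp\mathbf 1$.*

*Proof.* Put $d=n(p+q)/2$ and $\omega=(p-q)/(p+q)=\Theta(\sqrt{\gamma/n})$. Whp all degrees are $d(1+O(\eta))$, and

$$A_G/d=\hat{\mathbf 1}\hat{\mathbf 1}^\top+\omega\hat\sigma\hat\sigma^\top+O(n^{-1/2}).$$

Let $y$ be a unit vector with $\langle y,\hat{\mathbf 1}\rangle=O(\eta)$. Since $\sqrt dD_G^{-1/2}y=y+O(\eta)$ and $\omega=O(\eta)$,

$$y^\top\mathcal L_Gy=1-\omega\langle y,\hat\sigma\rangle^2+O(n^{-1/2}).$$

The same holds for $H$ with $-\omega$ in place of $\omega$. The quotient in (b) is therefore $1-2\omega\langle y,\hat\sigma\rangle^2+O(n^{-1/2})$.

The vector in (a) minimises $y^\top\mathcal L_Gy$ subject to $y\perp D_G^{1/2}\mathbf 1$. In both problems, every feasible unit vector has $\langle y,\hat{\mathbf 1}\rangle=O(\eta)$, and some feasible unit vector is $\hat\sigma+O(\eta)$. Comparing with it gives $\langle y,\hat\sigma\rangle^2\ge1-O(\gamma^{-1/2})$ for the minimiser. □

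## 4. Examples

### 4.1. Stochastic Block Model

Against two equal clusters, cutting off one vertex has Adjusted Rand Index (ARI) exactly zero. Theorem 3.2 and Proposition 3.5 give the following separation.

**Corollary 4.1.** *In the mirrored model with $p\in(0,1)$ fixed and $q\le p$, suppose that $\gamma\to\infty$ and $\gamma\le(2-\varepsilon)\log n$ for a fixed $\varepsilon>0$. Whp CC, CC++ and the exact optimum of (1) have ARI $0$, while spectral clustering of $G$ alone has ARI $1-o(1)$.*

One example is $p=0.2$ and $q=p-(\log n)^{1/4}/\sqrt n$. By (3), these instances have $\Phi_H^G=(1+o(1))\min R$. The failure is thus unrelated to slack in the Cheeger-type inequality.

Fabila Carrasco and Sun report an ARI above $0.5$ at $n=1000$, $p=0.2$ and $q$ near $0.17$. There $\gamma\approx3$ and $\Lambda\approx42$, so our limit law would predict a single vertex. Our theorem is asymptotic and concerns the algorithm as specified, and we have not examined their implementation. Separate normalisation, as in Proposition 3.5(b), is one possible explanation of the difference.

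### 4.2. Error-Free Constraints

The objective can fail even when every CANNOT-LINK constraint is correct. Let $\psi(t)=t\log t-t+1$.

**Theorem 4.2.** *Fix $0<q<p<1$ and $c>1$. Take $p'=0$ and $q'=2c\log n/n$, and put $r=1+p/q$. Whp:*

1. *if $c\psi(r)<1$, every optimal cut and the output of CC have a side of size $n^{o(1)}$;*
2. *if $c\psi(r)>1$, every optimal cut and the output of CC are almost planted.*

The first regime is nonempty whenever $p/q<e-1$. For example, it contains $p=0.2$, $q=0.15$, $c=1.5$. Since $c>1$, the random bipartite graph $H$ is whp connected, so two-colouring it reveals the clusters exactly. The graph $G$ alone also permits exact recovery (McSherry, 2001).

*Proof.* Let $h_u=\deg^H(u)/(c\log n)$, and let $h^*>1$ solve $c\psi(h^*)=1$. For fixed $t>1$, the binomial tail is $\mathbb P[h_u\ge t]=n^{-c\psi(t)+o(1)}$. The degrees within one cluster are independent, so whp $\max_uh_u=h^*+o(1)$.

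By Markov's inequality, whp at most $n^{1-c\psi(t)+o(1)}$ vertices have $h_u\ge t$. Write $\bar h_S$ for the average of $h$ on $S$. If $\bar h_S\ge h^*-o(1)$, at least half of $S$ has $h_u\ge h^*-o(1)$. Letting $t\uparrow h^*$ gives

$$\bar h_S\ge h^*-o(1)\quad\Longrightarrow\quad|S|=n^{o(1)}.\tag{15}$$

Concentration of the adjacency matrices, and of the degrees of $G$, gives

$$\frac{L_H}{c\log n}=\operatorname{diag}(h)-\hat{\mathbf 1}\hat{\mathbf 1}^\top+\hat\sigma\hat\sigma^\top+o(1),\qquad\frac{2L_G}{n(p+q)}=\Pi-\Big(1-\frac2r\Big)\hat\sigma\hat\sigma^\top+o(1).$$

Applying the first identity to $\hat{\mathbf 1}$ shows that $\|h-\mathbf 1\|=o(\sqrt n)$. Hence $\operatorname{diag}(h)\hat\sigma=\hat\sigma+o(1)$.

Let $Q$ be the first quadratic form divided by the second, so that minimising $R$ means maximising $Q$. For a unit vector $y=\alpha\hat\sigma+y'$ with $y'\perp\mathbf 1,\sigma$,

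$$Q(y)=\frac{2\alpha^2+\sum_uh_u(y'_u)^2}{(2/r)\alpha^2+\|y'\|^2}+o(1).\tag{16}$$

Up to $o(1)$, this is a weighted average of $r$ and a number at most $h^*$. The planted cut attains $r+o(1)$. Any set of size $o(n)$ attains $\bar h_S+o(1)$. In particular, $\max Q=\max\{r,h^*\}+o(1)$.

*Part 1.* Here $h^*>r$. By (16), $Q(y)\ge h^*-o(1)$ forces $\alpha=o(1)$ and

$$\sum_uh_uy_u^2\ge h^*-o(1).\tag{17}$$

This applies to $x$. For $S_t^\pm=\{u:\pm x_u>\sqrt t\}$, we have

$$\sum_uh_ux_u^2=\int_0^\infty\sum_\pm\sum_{u\in S_t^\pm}h_u\,dt,\qquad1=\int_0^\infty\sum_\pm|S_t^\pm|\,dt.$$

So some nonempty $S_t^\pm$ has average at least $h^*-o(1)$. By (15) it has size $o(n)$, and thus gives a sweep cut with $Q\ge h^*-o(1)$.

The output of CC and every optimal cut therefore satisfy (17). If $S$ is the smaller side of such a cut, the left side of (17) is

$$\Big(1-\frac{|S|}n\Big)\bar h_S+\frac{|S|}n\bar h_{V\setminus S}.$$

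Both averages are at most $h^*+o(1)$, and the first weight is at least $1/2$. Hence $\bar h_S\ge h^*-o(1)$, and (15) applies.

*Part 2.* Here $h^*<r$. By (16), $Q(y)\ge r-o(1)$ forces $\|y'\|=o(1)$. Thus $x=\pm\hat\sigma+o(1)$, and its sign cut has $Q\ge r-o(1)$. The output of CC and every optimal cut are at least as good, so they are almost planted. □

## 5. Conclusion

Under assumption (A), CC++ recovers the clusters with the same limiting probability as an exact solver for the cut ratio. In the mirrored model, both need logarithmically more signal than spectral clustering without constraints. Closing this gap requires departing from the minimisation of (1), and separate normalisation is one way to do so. We leave open the critical window for sparse graphs and for more than two clusters.

## A. Omitted Details from Section 3

We use two tail bounds. If $y$ is independent of $Z_u$, Hoeffding's inequality gives

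$$|Z_u^\top y|=O(\eta\|y\|)\quad\text{with probability at least }1-n^{-10}.\tag{18}$$

If $c_1^2+c_2^2=1$, then $c_1\xi_u+c_2\zeta_u=\sum_wZ_{uw}(c_1+c_2\sigma_u\sigma_w)$ has variance $1+O(\eta)$. Bernstein's inequality gives

$$\mathbb P[c_1\xi_u+c_2\zeta_u\ge t]\le e^{-t^2/2+o(1)}\qquad(0\le t=O(b)).\tag{19}$$

*Proof of Lemma 3.3.*

**(a)** The bound on $\|Z\|$ follows from adjacency concentration. So does the bound on $\|E\|$, using $q'-p'=O(\eta)$ and Hoeffding's inequality for the degrees. The bounds on $\xi$ and $\zeta$ follow from (19) and a union bound. For $\|Z_u\|^2$, apply Hoeffding's inequality to its independent summands, each of size $O(1/n)$.

**(b)** We have

$$g_u=\frac{\sigma_u(\xi_u-\zeta_u)}{\sqrt n}=\frac{2\sigma_u}{\sqrt n}\sum_{w:\sigma_w\ne\sigma_u}Z_{uw}.$$

The variable $\hat\sigma^\top g$ is centred with variance $O(1/n)$. The $g_u$ are independent within each cluster, with $\mathbb Eg_u^2=(2+O(\eta))/n$ and $\mathbb Eg_u^4=O(n^{-2})$. Chebyshev's inequality gives the first two claims.

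Next, $(Ng)_u=\xi_ug_u-Z_u^\top g$. Since $\xi_u$ and $\zeta_u$ have bounded fourth moments, $\mathbb E\sum_u\xi_u^2g_u^2=O(1)$. Markov's inequality and $\|Zg\|=O(1)$ give $\|Ng\|\le b^{1/4}$ whp.

For $w\ne u$, deleting the term containing $Z_{uw}$ changes $g_w$ by $O(1/n)$. The resulting vector on $V\setminus\{u\}$ is independent of $Z_u$. By (18), $Z_u^\top g=O(\eta)$ for all $u$. Also $\xi_ug_u=O(b\eta)$, which proves the last claim.

**(c)** By (19), the two counts have expectations $O(n^{0.19})$ and $O(n^{15/16})$, so Markov's inequality applies. For the last claim, use (19) in the directions $(-t_1,\pm t_2)$ with $t_1=b-b^{-1/2}$ and $t_2=\sqrt b$. The expected number of violating vertices is at most

$$2n\,e^{-(t_1^2+t_2^2)/2+o(1)}=O\big(e^{\sqrt b-b/2}\big)=o(1).$$

**(d)** The two quantities are sums of at most $k^2$ and $kn$ independent centred terms, respectively, each of size $O(n^{-1/2})$. With large enough constants, Hoeffding's inequality bounds each failure probability by $2(en/k)^{-2k}$. There are at most $(en/k)^k$ sets of size $k$, and $\sum_{k=1}^n(en/k)^{-k}=o(1)$.

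**(e)** Fix a constant number $j$ of distinct vertices. Deleting the entries of $Z$ that join them makes their row sums independent. It moves each sum by $O(n^{-1/2})$ and leaves its variance $1+O(\eta)$.

For $b/2\le t\le2b$, shifting $t$ by $O(b\eta)$ multiplies $\Psi(t)$ by $1+O(b^2\eta)$. Let $I$ be $(-\infty,-t]$ or $[-t-2\delta,-t]$. The Gaussian measure of the latter is $\Theta(b\delta\Psi(t))$, which dominates these errors. By Cramér's theorem, the probability that all $j$ values of $\xi$ lie in $I$ is $1+o(1)$ times the $j$th power of the Gaussian measure of $I$.

Suppose $n\Psi(t)\to L\in(0,\infty)$. The factorial moments of $|\{u:\xi_u\le-t\}|$ then converge to $L^j$, so this count is asymptotically Poisson. This gives $\mathbb P[\xi_v>-t]\to e^{-L}$. Monotonicity gives the uniform formula in the lemma, and hence $\xi_v=-b+O(\log b/b)$ whp.

For fixed $\varepsilon>0$, choose a deterministic interval $J$ of length $O_\varepsilon(1/b)$ that contains $\xi_v$ with probability at least $1-\varepsilon$, and on which $n\Psi(-\,\cdot)=O_\varepsilon(1)$. An interval of length $2\delta$ meeting $J$ contains some $\xi_u$ with probability $O_\varepsilon(b\delta)$. It contains two of them with probability $O_\varepsilon(b^2\delta^2)$.

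Apply the first bound to the intervals centred at $-a$ and $-a-1/b$, if they meet $J$. Apply the second to the $O_\varepsilon(1/(b\delta))$ intervals $[i\delta,(i+2)\delta]$, $i\in\mathbb Z$, that meet $J$. The remaining claims of (e) fail with probability at most $\varepsilon+O_\varepsilon(b\delta)=\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, they hold whp. □

*Proof of Lemma 3.4.* Fix $u$, and let $Z'$ be $Z$ with row and column $u$ removed. On $V\setminus\{u\}$, define

$$\xi'_w=\max\{(Z'\mathbf 1)_w,-0.91b\},\qquad N'=\operatorname{diag}(\xi')-Z',\qquad B=(zI+N')^{-1}.$$

For fixed $z$, these depend only on $Z'$, and are therefore independent of $Z_u$. Vectors multiplied by $B$ or $N'$ are understood to be restricted to $V\setminus\{u\}$.

Suppose that $\|Z'\|=O(1)$, as Lemma 3.3(a) guarantees, and that $0.95b\le z=O(b)$. Then $\|B\|=O(1/b)$ and $\|\xi'\|=O(\sqrt n)$. It follows that $\|N'y\|=O(1)$ whenever $\|y\|_\infty=O(n^{-1/2})$. The identity $B=z^{-1}(I-BN')$ gives

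$$BZ_u=Z_u/z+O(b^{-2}),\qquad B\hat\sigma=\hat\sigma/z+O(b^{-2}).$$

The first of these implies $Z_u^\top BZ_u=1/z+O(b^{-2})$. Applying (18) to $B\hat\sigma-\hat\sigma/z$ and to the columns of $B$ gives

$$Z_u^\top B\hat\sigma=\frac{\sigma_u\zeta_u}{z\sqrt n}+O\Big(\frac1{b\sqrt n}\Big),\qquad\|BZ_u\|_\infty=O(n^{-1/2}).\tag{20}$$

A union bound gives (20) for all $u$ and all $z$ in a grid of spacing $1/n$. Since $\|dB/dz\|=O(b^{-2})$, it extends to the whole range of $z$. We may therefore use the random value $z=a-\mu$.

The rows of (4) other than $u$ read

$$(zI+N')x=x_uZ_u+a\alpha\hat\sigma+\mu Ex+f,\qquad f_w=(\xi'_w-\xi_w)x_w,$$

with all vectors restricted to $V\setminus\{u\}$. Outside $T$ there is no truncation, so $|\xi'_w-\xi_w|=O(n^{-1/2})$. On $T$, this difference is $O(b)$. Using Cauchy–Schwarz outside $T$ and (20) on $T$,

$$|Z_u^\top Bf|=O\big((1+b\|x_T\|_1)/\sqrt n\big).$$

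Row $u$ of (4) is

$$(z+\xi_u)x_u=a\alpha\hat\sigma_u+Z_u^\top x+\mu(Ex)_u.$$

Solve the other rows using $B$, substitute into $Z_u^\top x$, and use $\|\mu Ex\|=O(b|\mu|/\sqrt n)$. We obtain

$$\big(z+\xi_u-Z_u^\top BZ_u\big)x_u=\frac{a\alpha\sigma_u}{\sqrt n}\Big(1+\frac{\zeta_u}z\Big)+O\Big(\frac{1+b|\mu|+b\|x_T\|_1}{\sqrt n}\Big).$$

This is (5) with $\kappa_u=z+\xi_u-Z_u^\top BZ_u$. □
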